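# Matching History-Dependent Off-Policy Traces Within a Factor of Three by Normalizing Each Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistep off-policy methods cut Importance Sampling (IS) ratios to control variance, and cutting slows convergence. History-dependent traces were introduced in order to cut less, but how much faster they can be than per-decision traces has remained unknown. We answer this question using one explicit per-decision trace, which clips the ratio in each state at the level that makes its second moment equal to one. Suppose that a history-dependent trace meets the standard convergence condition, has second moment at most $V$, and needs $J$ iterations of its expected operator per $e$-fold reduction of the error. We prove that, on every finite MDP, the per-decision trace needs at most $(\sqrt{(3+\ln V)J}+4)^2$ iterations. The factor $3+\ln V$ is exact, so at unit second moment the whole history is worth a factor of three. For Non-Markov Retrace the exact factor is two, although its advantage over ordinary Retrace is unbounded. For $p$-th moments the exact factor is $p+1+\ln V$. For traces that may reverse a cut, such as Truncated IS, we bound the contraction modulus with the factor $7/2+\ln V$.

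## 1 Introduction

An off-policy agent estimates the value of a target policy from actions chosen by a different behavior policy. Multistep returns propagate information quickly, but correcting them exactly requires a product of IS ratios whose variance can grow exponentially with the length of the return. Practical methods shrink this product and pay for it with additional iterations.

Most methods shrink one ratio at a time. Examples are Tree Backup [12], Retrace [11], ABQ [10], V-trace [7], and C-trace [13]. Such *per-decision* rules cannot offset a large ratio against an earlier small one. Munos et al. [11] therefore suggested a non-Markov variant of Retrace, and Daley and Amato [4] proposed an operator $\mathcal M$ whose coefficients may depend on the entire history, with the aim of faster learning. Daley et al. [6] later corrected the convergence condition for $\mathcal M$ and reported empirical gains from history dependence. The same argument for cumulative clipping appears in recent work [16].

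Existing theory does not say how large these gains can be. Rowland et al. [13] prove that variance, contraction rate, and bias cannot all be small, but their bound does not separate history-dependent from per-decision methods. Other analyses bound the performance of particular per-decision or randomly truncated returns [3, 8]. In speculative decoding, Sun et al. [15] prove that block verification, which uses the same recursion as Non-Markov Retrace, is optimal. Their coefficients are probabilities, so they cannot exceed one. In reinforcement learning, larger coefficients are acceptable if their variance is controlled.

We determine the value of history under such a moment constraint. Our main result is a lower bound, valid on each individual MDP, on the number of iterations needed by every history-dependent trace that satisfies the condition of [6]. A single per-decision rule, which needs no knowledge of the transitions or the discount factor, meets this bound up to a constant factor. We find that factor exactly and construct examples that attain it. We then treat the larger class of coefficients originally proposed in [4]. Like the results of [4], ours concern the expected operator.

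## 2 Preliminaries

We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in(0,1)$, a target policy $\pi$, and a behavior policy $\mu$ that gives every action positive probability. Write $x_t=(s_t,a_t)$ and $\mathcal F_t=(x_0,\dots,x_t)$. The expectation $\mathbb E_x$ is over trajectories that start at $x_0=x$ and follow $\mu$. For averages within a state, we write $\langle f\rangle_s:=\sum_a\mu(a|s)f(s,a)$.

Let $\rho(s,a):=\pi(a|s)/\mu(a|s)$, so that $\langle\rho\rangle_s=1$. Let $\rho_t:=\rho(x_t)$ and $\Pi_t:=\rho_1\cdots\rho_t$. We define $(P_\pi f)(x):=\mathbb E_x[\rho_1f(x_1)]$ and $T_\pi Q:=R+\gamma P_\pi Q$, whose fixed point is $Q^\pi$. Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\operatorname{spr}$ is the spectral radius.

### 2.1 Multistep Off-Policy Operators

A *trace* is a family of coefficients $\beta_t=\beta(\mathcal F_t)$ with $\beta_0=1$ and $0\le\beta_t\le\Pi_t$. This is the class of [4], whose operator is

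$$\mathcal MQ:=Q+C(T_\pi Q-Q),\qquad (Cf)(x):=\sum_{t\ge0}\gamma^t\,\mathbb E_x[\beta_tf(x_t)].$$

The error evolves as $\mathcal MQ-Q^\pi=Z(Q-Q^\pi)$, where $Z:=I-C(I-\gamma P_\pi)$. Shifting the summation index gives

$$(Zf)(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_x\big[(\beta_{t-1}\rho_t-\beta_t)f(x_t)\big].\tag{1}$$

We call a trace **safe** if $\beta_t\le\beta_{t-1}\rho_t$ on every history. In that case $Z\ge0$ and $Z\mathbf 1=\mathbf 1-(1-\gamma)C\mathbf 1\le\gamma\mathbf 1$, so $\mathcal M$ is a contraction [6, 11]. Contraction was claimed for all traces in [4], but it fails without a further condition [5, 6]. We do not use the theorems of [4].

A trace is **per-decision** if $\beta_t=c(x_1)\cdots c(x_t)$ for some function $0\le c\le\rho$. Such a trace is safe. With $(P_cf)(x):=\mathbb E_x[c(x_1)f(x_1)]$, its error matrix is

$$Z_c=(I-\gamma P_c)^{-1}\gamma(P_\pi-P_c).\tag{2}$$

We define its *cut fraction* $j:=1-c/\rho$, with $j:=0$ where $\rho=0$, and its *cut probability*

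$$\kappa(s):=\langle j\rho\rangle_s=1-\langle c\rangle_s.$$

We measure the speed of a convergent trace by

$$J(\beta):=\frac1{\ln(1/\operatorname{spr}Z)},$$

with $J=0$ if $\operatorname{spr}Z=0$. This is the asymptotic number of iterations per $e$-fold reduction of the worst-case error. For $p\ge2$, we measure the size of its coefficients by

$$V_p(\beta):=\max_x\,\sup_\sigma\,\mathbb E_x\big[(\gamma^\sigma\beta_\sigma)^p\big],$$

where $\sigma$ ranges over bounded stopping times. Taking $\sigma=0$ shows that $V_p\ge1$.

The quantity $V_2$ is the largest factor by which the return can amplify the variance of one noisy reward. If every reward carries independent noise of unit variance, then the return has variance at least $\sum_t\gamma^{2t}\mathbb E_x[\beta_t^2]$, which is at least $V_2$ for some $x$. Our lower bounds therefore remain true with the worst-case return variance in place of $V_2$.

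### 2.2 Example Algorithms

**Retrace [11]: $c=\lambda\min(1,\rho)$.** For $\lambda\in[0,1]$, this trace is per-decision and bounded by one.

**Non-Markov Retrace [11]: $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$.** This trace is history-dependent, safe, and bounded by one. So is Recency-Bounded IS (RBIS) [6], defined by $\beta_t=\min(\lambda^t,\beta_{t-1}\rho_t)$.

**Truncated IS [9]: $\beta_t=\min(d,\Pi_t)$ with $d\ge1$.** This trace need not be safe. Since $\beta_t^2\le d\,\Pi_t$ and $\Pi_t$ is a martingale, $V_2\le d$.

**Normalized trace of order $p$: $c(s,a)=\min(\rho(s,a),\bar c(s))$, where $\bar c(s)\ge1$ solves $\langle c^p\rangle_s=1$.** A solution exists by continuity, because $\langle\min(\rho,1)^p\rangle_s\le1\le\langle\rho^p\rangle_s$. The process $\beta_t^p$ is a martingale, so $V_p=1$, the smallest possible value. We write $J_p$ for the value of $J$ attained by this trace.

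The ingredients of the last rule are familiar. Munos et al. [11] note that the variance of $c$ must be limited, and ensure this by taking $c\le1$. V-trace has a tunable cap [7], and clipping is known to optimize bias–variance bounds in bandits [14]. Our contribution is the comparison of this rule with all history-dependent traces.

## 3 Analysis

Our lower bounds start from the error direction on which the normalized trace is slowest. Suppose $J_p>0$ and let $z:=\exp(1/J_p)$. By the Perron–Frobenius theorem, there is a nonzero $h\ge0$ with $Z_ch=h/z$. By (2), this is equivalent to

$$h=\gamma P_\pi h+(z-1)\gamma(P_\pi-P_c)h.\tag{3}$$

The Bellman residual of $h$ thus comes only from the cuts of the normalized trace. We will show that no trace with small moments can last through many of those cuts.

### 3.1 Safe Traces

We begin within a single state. Define

$$\phi(y):=\begin{cases}y\ln y-y+1,&0\le y\le1,\\ y-1-\ln y,&y\ge1.\end{cases}$$

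Then $\phi(1)=\phi'(1)=0$ and $\phi''(y)=\min(y^{-1},y^{-2})$. The first lemma says that wherever the normalized trace cuts, any competing multiplier must either lose mass or fluctuate.

**Lemma 1.** *Let $\kappa$ be the cut probability of the normalized trace of order $p\ge2$. For every state $s$ and every function $y$ with $0\le y\le\rho$,*

$$\kappa(s)\le1-\langle y\rangle_s+(p-1)\langle\phi(y)\rangle_s.$$

The proof is in Appendix A.1.

Next, we represent a safe trace $\beta$ by a randomized stopping time, following the viewpoint of Yu et al. [17]. Let $u_t:=\gamma^t\beta_t$. Starting from $x_0=x$, perform the following steps for $t=1,2,\dots$ until the process stops.

1. Draw $s_t\sim P(\cdot|x_{t-1})$.
2. With probability $1-\gamma$, set $x_t:=\partial$, a terminal symbol, and stop.
3. Otherwise, draw $a_t\sim\pi(\cdot|s_t)$ and *mark* time $t$ with probability $j(x_t)$, the cut fraction of the normalized trace.
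4. Independently of the mark, stop with probability $1-\beta_t/(\beta_{t-1}\rho_t)$.

Let $\tau$ be the stopping time, which is finite almost surely. Let $N_t$ count the marks up to and including time $t$. Write $\tilde{\mathbb E}_x$ and $\tilde{\mathbb P}_x$ for this process.

Given the past and $s_t$, the probability of choosing action $a$ and continuing is $\mu(a|s_t)\,u_t/u_{t-1}$. Together with (1), this gives

$$\tilde{\mathbb E}_x[Y;\tau>t]=\mathbb E_x[u_tY],\qquad\tilde{\mathbb E}_x[f(x_\tau)]=(Zf)(x),\tag{4}$$

for every function $Y$ of $\mathcal F_t$ and every $f$, with the convention $f(\partial)=0$.

The variable $N_\tau$ counts the cuts that the normalized trace would make during one lifetime of $\beta$. Define

$$K(\beta):=\begin{cases}p,&\text{if }\gamma^t\beta_t\le1\text{ on every history},\\ p+1+\ln V_p(\beta),&\text{otherwise.}\end{cases}$$

**Lemma 2.** *Let $\beta$ be safe with $V_p(\beta)<\infty$. For $b\in(0,1)$, set $v:=b/(p-1)$ and $\xi:=v(1-b)$. Then, for every $x$,*

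$$\ln\tilde{\mathbb E}_x\big[(1+\xi)^{N_\tau/2}\big]\le\frac{v\,K(\beta)}{2\sqrt{1-b}}.$$

The proof is in Appendix A.2. We can now state the main result.

**Theorem 1.** *Fix any MDP, policies $\pi$ and $\mu$, and $p\ge2$. Every safe trace $\beta$ with $V_p(\beta)<\infty$ satisfies*

$$K(\beta)\,J(\beta)\ \ge\ J':=J_p-4\sqrt{(p-1)J_p}.\tag{5}$$

*Consequently, $\sqrt{J_p}\le\sqrt{K(\beta)J(\beta)}+4\sqrt{p-1}$.*

*Moreover, if $J'>0$, there is a single nonzero vector $g\ge0$ with the following property. Let $Q_0=Q^\pi+g$ and $Q_i=\mathcal M_iQ_{i-1}$, where each $\mathcal M_i$ uses an arbitrary safe trace $\beta^{(i)}$ with finite $V_p$. Then, for every $k$,*

$$Q_k-Q^\pi\ \ge\ \exp\Big(-\frac1{J'}\sum_{i=1}^kK(\beta^{(i)})\Big)\,g.\tag{6}$$

*Proof.* If $J'\le0$, then (5) is immediate. Assume $J'>0$.

**Part 1: Choice of parameters.** Let $\ell:=1/J_p$ and $b:=\sqrt{(p-1)\ell}$. Then $J'=(1-4b)/\ell$, so $b<1/4$. Take $v$ and $\xi$ as in Lemma 2, and note that $\ell=bv$ and $\xi\le b$. Define

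$$\omega:=\tfrac12\ln(1+\xi),\qquad\Lambda:=\frac{vK(\beta)}{2\sqrt{1-b}}.$$

Since $\ln(1+\xi)\ge\xi(1-\xi/2)$,

$$2(\omega-\ell)\ge v\big[(1-b)(1-b/2)-2b\big]>0.$$

Using $(1-b)^{3/2}\ge1-3b/2$, we obtain

$$\frac{\omega-\ell}{\Lambda}\ge\frac{(1-b)^{3/2}(1-b/2)-2b}{K(\beta)}\ge\frac{1-4b}{K(\beta)}.\tag{7}$$

**Part 2: A common slow direction.** Equation (3) says that $h(x)=\tilde{\mathbb E}_x[z^{N_1}h(x_1)]$. Hence $z^{N_t}h(x_t)$, stopped at $\tau$, is a martingale. It is dominated by $\|h\|e^{\omega N_\tau}$, because $z=e^\ell\le e^\omega$. Lemma 2 gives $\tilde{\mathbb E}_x[e^{\omega N_\tau}]\le e^\Lambda$, so dominated convergence yields

$$h(x)=\tilde{\mathbb E}_x\big[e^{\ell N_\tau}h(x_\tau)\big].$$

Apply Hölder's inequality with the conjugate exponents $\omega/\ell$ and $\nu:=\omega/(\omega-\ell)$. Define $g(x):=h(x)^\nu$. By (4),

$$h(x)\le e^{\Lambda\ell/\omega}\,(Zg)(x)^{1/\nu}.$$

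Raising this to the power $\nu$ and using (7),

$$Zg\ \ge\ \exp\Big(-\frac{\Lambda\ell}{\omega-\ell}\Big)g\ \ge\ e^{-K(\beta)/J'}g.\tag{8}$$

Neither $h$ nor $\nu$ depends on $\beta$, so neither does $g$.

**Part 3: Conclusion.** The error matrix of every safe trace is nonnegative. Induction on (8) therefore gives (6). Using the same trace at every iteration shows that $\operatorname{spr}Z\ge e^{-K(\beta)/J'}$, which is (5). Solving this quadratic inequality for $\sqrt{J_p}$ gives the stated consequence. ∎

The induction also applies when $\beta^{(i)}$ is chosen after inspecting $Q_{i-1}$ and the MDP. Step sizes do not help either. If $D$ is diagonal with entries in $[0,1]$, then $I-D+DZ$ is nonnegative and satisfies the final bound in (8).

Some additive term in (5) is unavoidable. If $\gamma^p\langle\rho^p\rangle_s\le1$ in every state, then full IS has $V_p=1$ and $J=0$, while $J_p$ can be positive.

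### 3.2 Tightness

We now show that $K$ cannot be reduced, even if the per-decision trace is tailored to the MDP. We need a lower bound that holds for arbitrary per-decision traces.

**Lemma 3.** *Let $d$ be a stationary state distribution of $\pi$. A per-decision trace $c$ with cut probability $\kappa$ satisfies*

$$J(c)\ge\frac{\sum_sd(s)\kappa(s)}{\ln(1/\gamma)}.$$

The proof is in Appendix A.3.

**Theorem 2.** *Fix $p\ge2$, $V\ge1$, and $\delta>0$. For each row below, there are a finite transition model, policies, and a safe trace $\beta$ such that, for all $\gamma$ sufficiently close to one,*

$$J(c)\ge(K-\delta)\,J(\beta)$$

*for every per-decision trace $c$ of the stated kind. In each case $J_p\to\infty$ as $\gamma\to1$.*

| | History-dependent trace | Per-decision traces | $K$ |
|---|---|---|---|
| (a) | $V_p(\beta)\le V$ | $V_p(c)<\infty$ | $p+\ln V$ |
| (b) | $V_p(\beta)\le V$ | $V_p(c)=1$ | $p+1+\ln V$ |
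| (c) | Non-Markov Retrace, $\lambda=1$ | $V_p(c)=1$ | $p$ |

*Proof.* Each construction has a small parameter $\epsilon$. We let $\gamma\to1$ first and $\epsilon\to0$ afterwards. The notation $o(1)$ refers to the second limit.

**Part 1: A building block.** Let $q:=(1+\epsilon)/(1-\epsilon)$. An *ordinary* state has two actions, $+$ and $-$, with

$$\pi(\pm)=\frac{1\pm\epsilon}2,\qquad\mu(\pm)=\frac{1\mp\epsilon}2,\qquad\rho(\pm)=q^{\pm1}.$$

A Taylor expansion gives $\langle\rho^p\rangle=1+2p(p-1)\epsilon^2(1+o(1))$. In each construction, the competing traces $c$ will satisfy

$$\langle c^p\rangle_s\le\gamma^{-p}\quad\text{for every }s.\tag{9}$$

In an ordinary state, $\rho^p-c^p\le pq^{p-1}(\rho-c)$. Thus (9) implies $\kappa(s)\ge(\langle\rho^p\rangle-\gamma^{-p})/(pq^{p-1})$. As $\gamma\to1$, this lower bound tends to

$$\kappa_\epsilon=2(p-1)\epsilon^2(1+o(1)).$$

**Part 2: Case (a).** Take an MDP with one state, which is ordinary. For a per-decision trace, the $p$-th moment of $\gamma^t\beta_t$ is $(\gamma^p\langle c^p\rangle)^t$. Hence $V_p(c)<\infty$ implies (9). Define

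$$\beta_t:=\min\big(\beta_{t-1}\rho_t,\ (V\Pi_t)^{1/p}\big).$$

This trace is safe, and $\beta_t^p\le V\Pi_t$ gives $V_p(\beta)\le V$. With $m_t:=\max_{0\le k\le t}\log_q\Pi_k$, the recursion unrolls to

$$\beta_t/\Pi_t=\min\big(1,\,V^{1/p}q^{-m_t(p-1)/p}\big).$$

Under $\pi$, the process $\log_q\Pi_t$ is a simple random walk with drift $\epsilon$. Its running maximum stays at each level for an expected time $1/\epsilon$. Therefore

$$H:=\sum_{t\ge0}\mathbb E_x[\beta_t]=\frac1\epsilon\sum_{m\ge0}\min\big(1,V^{1/p}q^{-m(p-1)/p}\big)=\frac{p+\ln V}{2(p-1)\epsilon^2}(1+o(1)).$$

Every row of $Z$ sums to $1-(1-\gamma)\sum_t\gamma^t\mathbb E_x[\beta_t]$, so $(1-\gamma)J(\beta)\to1/H$. By Lemma 3,

$$\liminf_{\gamma\to1}\ \inf_c\frac{J(c)}{J(\beta)}\ge\kappa_\epsilon H=p+\ln V+o(1).$$

**Part 3: The MDP for cases (b) and (c).** In case (b), let $\zeta:=1/p$. In case (c), let $\zeta:=0$ and $V:=1$. Put $y_0:=\lfloor\ln V/((p-1)\ln q)\rfloor$.

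The states are $0,\dots,n$, with $n>y_0$. Action $+$ moves from $y$ to $\max(y-1,0)$, and action $-$ moves to $\min(y+1,n)$. States $1,\dots,n$ are ordinary. State $0$ has a third action $\circ$, which moves to $y_0$. (One can duplicate an action in the other states to obtain a common action set.) In state $0$, set

$$\mu(\circ)=\epsilon^4,\qquad\mu(\pm)=(1-\epsilon^4)\frac{1\mp\epsilon}2,\qquad\rho(+)=q^\zeta,\qquad\rho(-)=q^{-1}.$$

The remaining target probability is $\eta:=\pi(\circ|0)=(1-\zeta)\epsilon+O(\epsilon^2)$.

Every state is the certain successor of some pair. Taking $\sigma=1$ therefore shows that $V_p(c)=1$ implies (9). In state $0$, (9) gives $\mu(\circ)c(0,\circ)\le\epsilon^{4(1-1/p)}/\gamma\le\epsilon^2/\gamma$, and so

$$\kappa(0)\ge\eta-\epsilon^2/\gamma.$$

Let $x^\circ:=(0,\circ)$, and consider one cycle of the target chain from $x^\circ$ back to $x^\circ$. On average, the cycle visits state $0$ exactly $1/\eta$ times. Let $L$ be its mean number of visits to ordinary states, so that its mean length is $H:=L+1/\eta$.

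The mean time to descend from $y$ to $y-1$ is $(1-q^{-(n-y+1)})/\epsilon$. Hence $L\to(y_0+\pi(-|0)/\eta)/\epsilon$ as $n\to\infty$. We choose $n=n(\epsilon)$ large enough that

$$L=\frac{1+o(1)}{2\epsilon^2}\Big(\frac{\ln V}{p-1}+\frac1{1-\zeta}\Big).$$

Stationary probabilities are mean visits per cycle divided by $H$. Lemma 3 thus gives

$$\liminf_{\gamma\to1}\ \inf_c\,(1-\gamma)HJ(c)\ \ge\ \kappa_\epsilon L+\frac{\eta-\epsilon^2}\eta=\ln V+\frac{p-1}{1-\zeta}+1+o(1).\tag{10}$$

In both cases, the right side is $K+o(1)$.

**Part 4: The traces for cases (b) and (c).** In case (b), when $x_0=x^\circ$, let $\beta_t=\Pi_t$ before the next occurrence of $\circ$, and let $\beta_t=0$ from that occurrence onward. From every other starting pair, let $\beta_t=0$ for $t\ge1$. This trace is safe.

To bound its moments from $x^\circ$, consider $\beta_t^p\,q^{(p-1)s_{t+1}}$, which is a function of $\mathcal F_t$. In every state, action $+$ multiplies it by $q$, action $-$ by at most $q^{-1}$, and action $\circ$ by zero. Since $\mu(+)q+\mu(-)q^{-1}\le1$, it is a supermartingale. It dominates $\beta_t^p$ and starts at $q^{(p-1)y_0}\le V$. Hence $V_p(\beta)\le V$.

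In case (c), start Non-Markov Retrace from $x^\circ$. Induction gives $\beta_t\le q^{-s_{t+1}}$. It follows that $\beta_{t-1}\rho_t\le1$ whenever $a_t\ne\circ$, so this trace is also cut only at $x^\circ$.

In both cases, (1) shows that the only nonzero entry in row $x^\circ$ of $Z$ is the diagonal one. If $\Theta$ is the cycle length under $\pi$, this entry is at most $\mathbb E[\gamma^\Theta]$, and $(1-\mathbb E[\gamma^\Theta])/(1-\gamma)\to H$.

The other eigenvalues belong to the block obtained by deleting row and column $x^\circ$. As $\gamma\to1$, the matrix $Z$ increases to a substochastic matrix in which $x^\circ$ is accessible from every pair. In case (b), this holds because the other rows tend to those of $P_\pi$. In case (c), playing $+$ until state $0$ keeps $\beta_t=1$, and playing $\circ$ then causes a cut. The spectral radius of the block is therefore bounded away from one, uniformly in $\gamma$.

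We conclude that $\limsup_{\gamma\to1}(1-\gamma)HJ(\beta)\le1$. Together with (10), this proves (b) and (c). In all three cases, the lower bounds on $J(c)$ apply to the normalized trace, so $J_p\to\infty$. ∎

Cases (b) and (c) match Theorem 1 exactly. Case (a) shows that all but one unit of the factor survives against every per-decision trace with a finite moment, even in an MDP with one state.

### 3.3 Reversible Cuts

The class of [4] also allows $\beta_t/\Pi_t$ to increase, which undoes an earlier cut. The matrix $Z$ can then have negative entries, and the stopping-time representation is unavailable. We can still bound the weighted number of cuts.

**Lemma 4.** *Let $\kappa$ be the cut probability of the normalized trace of order two. Every trace, safe or not, satisfies*

$$\sum_{t\ge0}\mathbb E_x\big[\gamma^t\beta_t\,\kappa(s_{t+1})\big]\le\tfrac72+\ln V_2(\beta).$$

The proof is in Appendix A.4. The lemma limits the contraction modulus $\|Z\|$, which is the quantity studied in [4].

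**Theorem 3.** *Suppose $J_2>0$. Every trace with $0\le\beta_t\le\Pi_t$ satisfies*

$$1-\|Z\|\le\big(\tfrac72+\ln V_2(\beta)\big)\big(e^{1/J_2}-1\big).$$

*Proof.* Take $h$ from (3) with $p=2$, scaled so that $\|h\|=1$. Then

$$0\le\big((I-\gamma P_\pi)h\big)(x)\le(z-1)\,\mathbb E_x[\kappa(s_1)].$$

The matrix $C$ is nonnegative, and $h-Zh=C(I-\gamma P_\pi)h$. Lemma 4 therefore gives $\|h-Zh\|\le(z-1)(\frac72+\ln V_2(\beta))$. Finally, $\|Z\|\ge\|Zh\|\ge1-\|h-Zh\|$. ∎

In Theorem 2(a) we have $\|Z\|=\operatorname{spr}Z$, so the constant $7/2$ cannot be lowered below $2$.

The norm in Theorem 3 cannot be replaced by the spectral radius. Take two states that alternate under every action. Let $\pi$ always choose $a^*$, and let $\mu(a^*)=0.9$. From $x_0=(1,a^*)$, let $\beta_t=\chi\in[0,1]$ if $t$ is odd and $a_1=\dots=a_t=a^*$. Let all other coefficients with $t\ge1$ vanish. Then $V_2=1$.

Only the columns of the two pairs containing $a^*$ are nonzero in $Z$. The block on these pairs is

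$$\begin{pmatrix}\gamma w&\gamma-w\\ \gamma&0\end{pmatrix},\qquad w=\frac{0.9\,\gamma\chi}{1-0.81\gamma^2}.$$

For $\gamma\ge0.9$, the choice $\chi=1$ gives $\gamma w>2$, so $\operatorname{spr}Z>1$. A smaller $\chi$ gives $\gamma w=2-2\sqrt{1-\gamma^2}$ and the double eigenvalue $1-\sqrt{1-\gamma^2}$, as in classical optimal over-relaxation. Then $J(\beta)\le(1-\gamma^2)^{-1/2}$, whereas Lemma 3 gives $J_2\ge(1-\sqrt{0.9})/\ln(1/\gamma)$. The safety assumption therefore cannot be dropped from Theorem 1.

## 4 Discussion

### 4.1 Theoretical Contributions

**The exact value of history.** Take $p=2$, and compare safe traces with per-decision traces under the same constraint $V_2=1$. Theorems 1 and 2(b) show that the largest possible speedup, in the limit of problems that need many iterations, is exactly three. If both classes are given a budget $V>1$, it lies between $2+\ln V$ and $3+\ln V$.

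**A variance lower bound for each MDP.** For $p=2$ and $J'>0$, rearranging (5) gives

$$V_2(\beta)\ge e^{-3}(\operatorname{spr}Z)^{-J'}$$

for every safe trace. The exponent is determined by the single matrix (2), without any optimization over histories. Running $k$ times faster than the normalized trace thus costs a second moment exponential in $k$. This parallels the result of Chatterjee and Diaconis [2] that the cost of IS is exponential in a relative entropy.

**The role of higher moments.** At $V_p=1$, the exact factor is $p+1$. The value of history therefore grows without bound as the moment constraint approaches a hard cap on the coefficients. This explains why comparisons with Retrace, which uses a hard cap, can suggest a much larger benefit.

### 4.2 Practical Concerns

**Implementation.** The cap $\bar c(s)$ can be found by sorting the ratios in state $s$. The normalized trace then runs with one ordinary eligibility vector. At $Q=Q^\pi$, the TD errors are martingale differences. If their conditional variances are at most $\Sigma$, then $\mathbb E_x[\beta_t^2]\le1$ bounds the return variance by $\Sigma/(1-\gamma^2)$, as for uncut on-policy returns. A trace bounded by one may still have a smaller return variance, so our theorems do not rank sample complexities.

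**Knowledge of the behavior policy.** Normalization uses the probabilities of the actions that were not taken, and this is necessary. Suppose that a rule $c=f(\rho)$ has $\langle c^2\rangle\le1$ for all pairs of policies. Deterministic targets then force $f(\rho)\le\sqrt\rho$ for $\rho>1$. In an ordinary state, such a rule has cut probability at least $\frac{1+\epsilon}2(1-q^{-1/2})\sim\epsilon/2$, compared with order $\epsilon^2$ for the normalized trace. When only the sampled ratios are stored, history can substitute for this missing information.

**Control.** The normalized trace is Markov and lies in $[0,\rho]$, so the control analysis of [11] covers it. Our lower bound also applies to control with greedy targets and a fixed behavior policy. If $Q^*$ has a unique greedy action in each state, then the greedy policy is constant on a ball around $Q^*$. Safe operators do not leave this ball, so (6) holds with $\pi=\pi^*$ after scaling down $g$.

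### 4.3 Bounds for Specific Algorithms

**Non-Markov Retrace and RBIS.** Both are safe and bounded by one. On every MDP and for every $\lambda$, each therefore satisfies

$$J_2\le\big(\sqrt{2J(\beta)}+4\big)^2.$$

By Theorem 2(c), the factor two is exact for Non-Markov Retrace.

**Retrace.** Retrace cannot take the place of the normalized trace in Theorem 1. In the one-state MDP of Theorem 2(a), with $\lambda=1$, it has $\langle c\rangle=1-\epsilon$, so $(1-\gamma)J\to\epsilon$. Non-Markov Retrace has $\beta_t/\Pi_t=q^{-m_t}$, so $(1-\gamma)J\to2\epsilon^2/(1+\epsilon)$. The ratio of these limits is unbounded as $\epsilon\to0$.

**Truncated IS.** With threshold $d\ge1$, Theorem 3 gives $1-\|Z\|\le(\frac72+\ln d)(e^{1/J_2}-1)$.

## 5 Conclusion

History-dependent traces can be arbitrarily faster than Retrace. Under a second-moment constraint, however, a per-decision trace with a state-dependent cap recovers all but a constant factor of that advantage on every finite MDP. For safe traces the factor is exactly $3+\ln V$, and for Non-Markov Retrace it is exactly two.

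Three questions remain open. We have not determined the best constant in Theorem 3, which lies between $2$ and $7/2$. When both classes have the same budget $V>1$, our upper and lower factors differ by one. Finally, we do not know whether a comparable statement holds for the sample complexity of online learning.

## A Proofs

Lemmas 2 and 4 are proved by exhibiting an explicit function that yields a supermartingale. This general method for sharp martingale inequalities is due to Burkholder [1].

### A.1 Proof of Lemma 1

Fix $s$ and drop it from the notation. For $y\ge0$, write $m:=\min(y,\bar c)$ and define

$$G(y):=m-1+\bar c^{\,1-p}\Big(y-1-\frac{m^p-1}p\Big).$$

Then $G(1)=0$ and

$$G'(y)=1-\frac{m^{p-1}-1}{\bar c^{\,p-1}}>0.$$

Since $\langle\rho\rangle=\langle c^p\rangle=1$, we also have $\langle G(\rho)\rangle=\langle c\rangle-1=-\kappa$.

For $0<y\le1$, we have $m=y$, and $\bar c\ge1$ gives

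$$G'(y)-1\le1-y^{p-1}\le-(p-1)\ln y=-(p-1)\phi'(y).$$

For $y\ge1$, we use $1\le m\le\min(y,\bar c)$ and Bernoulli's inequality to obtain

$$1-G'(y)\le1-m^{1-p}\le1-y^{1-p}\le(p-1)(1-1/y)=(p-1)\phi'(y).$$

Thus $G(y)-(y-1)+(p-1)\phi(y)$ has its minimum, zero, at $y=1$. For any function $0\le y\le\rho$, the monotonicity of $G$ now gives

$$-\kappa=\langle G(\rho)\rangle\ge\langle G(y)\rangle\ge\langle y\rangle-1-(p-1)\langle\phi(y)\rangle.\qquad∎$$

### A.2 Proof of Lemma 2

Let

$$A:=\frac1{(1-b)(1-v)}=\frac1{1-b-\xi}.$$

**Part 1: A one-state inequality.** The function $[1+(1-b)(y-1)-y^{1-b}]/(b(1-b))$ vanishes at $y=1$ together with its derivative. Its second derivative is $y^{-1-b}\ge\phi''(y)$, so it dominates $\phi$. Multiply Lemma 1 by $\xi$ and use $(p-1)\xi=b(1-b)$. For $0\le y\le\rho$, this gives

$$\xi\kappa(s)\le1-\langle y^{1-b}\rangle_s-\frac{1-\langle y\rangle_s}A.\tag{11}$$

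**Part 2: A supermartingale.** Almost surely $u_t>0$ for $t<\tau$, so we may define

$$Y_t:=\begin{cases}A\,(1+\xi)^{N_t}u_t^{-b},&t<\tau,\\ (1+\xi)^{N_\tau}u_{\tau-1}^{-b},&t\ge\tau.\end{cases}$$

Condition on the process up to a time $t<\tau$ and on $s_{t+1}=s$. Let $y:=u_{t+1}/u_t$, viewed as a function of the next action. Safety gives $0\le y\le\gamma\rho$. There are three possibilities:

- The process terminates, with probability $1-\gamma$.
- It chooses $a$ and stops, with probability $\mu(a|s)(\gamma\rho-y)$.
- It chooses $a$ and continues, with probability $\mu(a|s)\,y$.

In the last two cases, the mark contributes an expected factor $1+\xi j$. Put $\psi(y):=Ay^{1-b}-y$. The conditional mean of $Y_{t+1}$, divided by $(1+\xi)^{N_t}u_t^{-b}$, equals

$$1-\gamma+\big\langle(1+\xi j)(\gamma\rho+\psi(y))\big\rangle_s=1+\gamma\xi\kappa(s)+\langle\psi(y)\rangle_s+\xi\langle j\psi(y)\rangle_s.\tag{12}$$

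The function $\psi$ is concave, with $\psi(1)=A-1$ and $\psi'(1)=A(1-b)-1\in[0,A-1]$. Whenever $j>0$, we have $\rho>\bar c\ge1$, and therefore

$$\psi(y)\le\psi(1)+\psi'(1)(\rho-1)\le(A-1)\rho.$$

Hence $\langle j\psi(y)\rangle_s\le(A-1)\kappa(s)$. By (11), the quantity (12) is at most

$$1+A\xi\kappa(s)+A\langle y^{1-b}\rangle_s-\langle y\rangle_s\le A.$$

So $Y_t$ is a nonnegative supermartingale with $Y_0=A$. Fatou's lemma yields

$$\tilde{\mathbb E}_x\big[(1+\xi)^{N_\tau}u_{\tau-1}^{-b}\big]\le A.\tag{13}$$

**Part 3: The final coefficient.** Write $V=V_p(\beta)$. For $r\ge1$, let $\sigma$ be the first time at which $u_t^{p-1}>r$. By (4),

$$\tilde{\mathbb P}_x\big(u_{\tau-1}^{p-1}>r\big)\le\tilde{\mathbb P}_x(\sigma<\tau)=\mathbb E_x[u_\sigma;\sigma<\infty]\le\frac1r\,\mathbb E_x[u_\sigma^p;\sigma<\infty]\le\frac Vr.$$

The last step applies the definition of $V$ to $\min(\sigma,n)$ and lets $n\to\infty$. Since $b=(p-1)v$,

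$$\tilde{\mathbb E}_x[u_{\tau-1}^b]\le\int_0^\infty vr^{v-1}\min(1,V/r)\,dr=\frac{V^v}{1-v}.\tag{14}$$

Combining (13) and (14) by the Cauchy–Schwarz inequality,

$$2\ln\tilde{\mathbb E}_x\big[(1+\xi)^{N_\tau/2}\big]\le-\ln(1-b)-2\ln(1-v)+v\ln V\le\frac{v(p+1+\ln V)}{\sqrt{1-b}}.$$

Here we used $-\ln(1-t)\le t/\sqrt{1-t}$ and $v\le b$. If $u_t\le1$ on every history, the right side of (14) can be replaced by one. The same calculation then gives $vp/\sqrt{1-b}$. ∎

### A.3 Proof of Lemma 3

Let $\bar\kappa:=\sum_sd(s)\kappa(s)$. Take any $z>1$ with $z\operatorname{spr}Z_c<1$, and define $f:=\sum_{k\ge0}z^kZ_c^k\mathbf 1\ge\mathbf 1$. Then $f=\mathbf 1+zZ_cf$. Multiply this identity by $I-\gamma P_c$, and use (2) together with $(I-\gamma P_c)\mathbf 1\ge0$. We obtain

$$f\ge\gamma\big(P_c+z(P_\pi-P_c)\big)f.$$

Iterate this inequality $t$ times, and average over the stationary target chain. Since $1+(z-1)j\ge z^j$ for $j\in[0,1]$, Jensen's inequality gives

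$$\|f\|\ge\gamma^t\,\mathbb E^\pi\prod_{k=1}^t\big(1+(z-1)j(x_k)\big)\ge\gamma^t\,\mathbb E^\pi z^{\sum_{k=1}^tj(x_k)}\ge(\gamma z^{\bar\kappa})^t.$$

This holds for every $t$, so $\bar\kappa\ln z\le\ln(1/\gamma)$. Letting $z$ increase to $1/\operatorname{spr}Z_c$ proves the claim. ∎

### A.4 Proof of Lemma 4

We may assume that $V:=V_2(\beta)$ is finite.

**Part 1: Auxiliary functions.** Define

$$f(y):=\begin{cases}y,&y\le1,\\1+\frac12\ln y,&y\ge1,\end{cases}\qquad F(y):=\begin{cases}\frac52y-y\ln y,&y\le1,\\ \frac52+\frac32\ln y+\frac14\ln^2y,&y\ge1.\end{cases}$$

The function $F$ is nonnegative, continuous on $[0,\infty)$, and twice continuously differentiable on $(0,\infty)$. Direct calculation gives

$$-y^2F''(y)=f(y)=\min\Big(y,\sqrt{F(y)-yF'(y)}\Big).\tag{15}$$

Since $f$ is increasing and concave with $f(0)=0$, we have $f(yr)\ge\min(1,r)f(y)$. Thus

$$-\frac{\partial^2}{\partial r^2}F(yr)=\frac{f(yr)}{r^2}\ge f(y)\phi''(r).$$

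Integrating twice from $r=1$ gives $F(yr)\le F(y)+yF'(y)(r-1)-f(y)\phi(r)$. Lemma 1, with $p=2$ and multiplier $\rho$, states that $\kappa(s)\le\langle\phi(\rho)\rangle_s$. Hence, for every number $y>0$,

$$\langle F(y\rho)\rangle_s\le F(y)-f(y)\kappa(s).\tag{16}$$

**Part 2: A potential.** Fix a horizon $n$, and let $u_t=\gamma^t\beta_t$. Define the Snell envelope by

$$\Phi_n:=u_n^2,\qquad\Phi_t:=\max\big(u_t^2,\ \mathbb E_x[\Phi_{t+1}\mid\mathcal F_t]\big).$$

This is a supermartingale that dominates $u_t^2$. Stopping at the first $t$ with $\Phi_t=u_t^2$ shows that $\Phi_0\le V$. We also have $u_t\le\min(\Pi_t,\sqrt{\Phi_t})$. Set

$$W_t:=\inf_{\theta>0}\Big[\theta\Phi_t+\frac{F(\theta\Pi_t)}\theta\Big]\ge0.$$

Suppose $t<n$ and $\Pi_t,\Phi_t>0$. The bracket tends to infinity as $\theta\to0$ and as $\theta\to\infty$, so it has a minimizer $\theta$. With $y:=\theta\Pi_t$, the first-order condition is $\theta^2\Phi_t=F(y)-yF'(y)$. By (15),

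$$f(y)/\theta=\min(\Pi_t,\sqrt{\Phi_t})\ge u_t.$$

Use the same $\theta$ to bound $W_{t+1}$ from above. The supermartingale property of $\Phi$ and inequality (16) give

$$\mathbb E_x[W_{t+1}\mid\mathcal F_t]\le W_t-u_t\,\mathbb E_x[\kappa(s_{t+1})\mid\mathcal F_t].$$

If $\Pi_t=0$ or $\Phi_t=0$, then $u_t=W_t=W_{t+1}=0$ almost surely, and the inequality still holds.

**Part 3: Conclusion.** Summing over $t<n$, and bounding $W_0$ with the choice $\theta=1/V$,

$$\sum_{t<n}\mathbb E_x[u_t\kappa(s_{t+1})]\le W_0\le1+VF(1/V)=\tfrac72+\ln V.$$

Letting $n\to\infty$ completes the proof. ∎
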